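# Stability and Safety of Approximate Dynamic Programming for Constrained Piecewise Affine Systems: A Short Proof with Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**—Constrained piecewise affine (PWA) systems can be controlled by one-step policies built on a learned value function. He, Shi, van den Boom, and De Schutter gave conditions for such policies to be asymptotically stabilizing and safe. In this paper, we derive these guarantees and the accompanying cost bounds from one inequality, and we remove one numerical condition. We assume small relative errors of the value function and the policy, linear bounds on the exact value iterate and its increment in the certified region, and two sub-level sets contained in the set where the errors are controlled. The original proof also uses the two inclusions, and uses the bounds in that region, although its statement does not list them. Scalar examples show that the statement is false without them. The original lemma supplying the bounds is false as well. We prove a replacement that holds under local cost controllability, provided that the boundary of the error-controlled set contains a stabilizable state.

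**Index Terms**—Approximate dynamic programming, value iteration, constrained control, piecewise affine systems.

## I. INTRODUCTION

### A. Backgrounds

PWA models describe many hybrid and nonlinear plants, but predictive control of such models generally requires a mixed-integer program at every time step. Approximate dynamic programming (ADP) moves most of this work offline. In the scheme of He, Shi, van den Boom, and De Schutter [1], state constraints become penalties, value iteration (VI) is carried out approximately, and the input comes from a one-step problem or from a trained policy.

The central guarantee for this scheme is [1, Theorem 2]: if the approximation errors are small, both policies are stabilizing and satisfy the constraints in an intersection of two sub-level sets. Its proof has three layers. It first establishes the PWA structure of the value iterates, then states bounds on these iterates, and finally treats two Lyapunov functions for each of the two policies. To our knowledge, no other proof has been given.

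### B. Related work

*Relaxed dynamic programming:* Summing a relaxed Bellman inequality to obtain a performance bound is the method of Lincoln and Rantzer [2] and of Grüne and Rantzer [3]. Our final summation is of this kind.

*Predictive control without terminal constraints:* Grimm et al. [4] use the fact that a long trajectory of bounded cost must contain a cheap state. Boccia et al. [5] obtain stability on sub-level sets from a local controllability assumption, and study the growth of the value function near the boundary of the viable set. Our Lemma 1 adapts these ideas, and we claim no novelty for its method.

*Stability of VI:* Heydari [6] assumes error bounds at every iteration, whereas [7], [8] use the stopping criterion and the last error. Granzotto et al. [9], [10] prove finite termination and stability for exact VI with state-dependent stopping criteria. Value function approximation for constrained linear systems is analyzed in [11]. Cordiano et al. [12] show that the infinite-horizon value function of a PWA problem can have infinitely many pieces on a compact set.

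The closest work remains [1]. From it we take the setting, the error conditions, and the comparison of the learned policy with the exact minimizer.

### C. Methods and contributions of this paper

Let $V$ be the exact value iterate and $W$ its approximation, with relative error $\zeta$. We bound $W$ at the next state by $(1-\zeta)V$ at the current state, minus a margin. Since $(1-\zeta)V\le W$, this one bound makes both functions decrease. Our contributions are the following.

1. We prove the stability and safety theorem by one estimate that covers both functions, both policies, and all four variants of VI. No result of [1] is used, and the PWA structure of the iterates is not needed. One numerical condition of [1] is dropped.

2. We correct the hypotheses. As literally worded, [1, Theorem 2] is false. Its proof tacitly uses two set inclusions, and uses its value-function bounds outside the set on which they are stated. We collect these requirements in a condition C0 and show that no part of it can be omitted.

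3. We show that [1, Lemma 2], which is meant to supply the constants in the theorem, is false. Our theorem holds for any constants that satisfy the required bounds. We prove that such constants exist under local cost controllability and a boundary condition.

## II. PRELIMINARIES

*Notations:* For a continuous function $J$ on the state space $\mathcal X$ and a nonempty compact set $\Omega\subseteq\mathcal X$ with boundary $\partial\Omega$, let
$$\mathcal B(J,\Omega)=\Big\{x\in\mathcal X \;\Big|\; J(x)\le \min_{z\in\partial\Omega}J(z)\Big\}.$$
This set need not be contained in $\Omega$. Statement numbers in [1] refer to its arXiv version.

### A. Optimal control of PWA systems

The plant and its constraints are
$$x_{t+1}=f(x_t,u_t),\qquad x_t\in X,\quad u_t\in U, \tag{1}$$
and the cost of a policy $\pi$ is $J_\pi(x_0)=\sum_{t\ge0}l(x_t,\pi(x_t))$.

**Assumption 1.** The map $f:\mathcal X\times\mathcal U\to\mathcal X$ is continuous and PWA, with $\mathcal X\subseteq\mathbb R^{n_x}$, $\mathcal U\subseteq\mathbb R^{n_u}$, and $f(0,0)=0$. The set $X\subseteq\mathcal X$ is a finite union of polyhedra, and $U\subseteq\mathcal U$ is a nonempty polyhedron. The stage cost is $l(x,u)=\|Qx\|+\|Ru\|$, where each norm is a 1- or $\infty$-norm and $Q,R$ have full column rank.

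We write $q(x)=l(x,0)$. Then $q$ is a norm and $l(x,u)\ge q(x)$. Let $\bar X$ be the set of stabilizable states, that is, states from which some trajectory satisfies (1) and has finite cost. In [1, Assumption 2], $\bar X$ is required to be nonempty, with each of its points controllable to the origin in finitely many steps. We need this only when checking counterexamples.

A closed loop is *safe in* $S$ if every trajectory from $S$ satisfies the constraints. It is *asymptotically stable in* $S$ if every such trajectory tends to $0$, and $\sup_t q(x_t)\to0$ as $x_0\to0$ in $S$.

### B. Value iteration with penalty functions

Let $P:\mathcal X\to[0,\infty)$ be a continuous penalty that vanishes on $X$. This covers both penalties of [1]. Put $P_0=0$ and $P_k=P$ for $k\ge1$. Options 1 and 2 of VI are, respectively,
$$J_k(x)=\min_{u\in U}\big\{l(x,u)+P(x)+J_{k-1}(f(x,u))\big\}, \tag{2}$$
$$J_k(x)=\min_{u\in U}\big\{l(x,u)+(J_{k-1}+P_{k-1})(f(x,u))\big\}. \tag{3}$$
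These iterates are called $J_k^{\rm soft}$ in [1].

In option (a), $J_0=0$. In option (b), $J_0$ is a continuous nonnegative extension of a control Lyapunov function $J_{\rm CL}$. As in [1, Assumption 3], this is a continuous PWA function $J_{\rm CL}\ge0$ on a polyhedron $X_{\rm CI}$ such that each $x\in X_{\rm CI}$ has an input $u\in U$ with
$$f(x,u)\in X_{\rm CI},\qquad l(x,u)+J_{\rm CL}(f(x,u))\le J_{\rm CL}(x).$$

By induction, every $J_k$ is continuous and nonnegative, and the minima are attained. Indeed, the objective is continuous in $(x,u)$ and is at least $\|Ru\|$. Hence, for all $x$ near a given state, the minimization can be restricted to one compact subset of $U$.

### C. ADP policies

Let $\hat J_{k-1}$ be a continuous approximation of $J_{k-1}$. How it was trained is irrelevant below. The implicit policy is any selection
$$\hat\pi^{\rm im}(x)\in\arg\min_{u\in U}\big\{l(x,u)+\hat J_{k-1}(f(x,u))\big\}. \tag{4}$$
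The explicit policy $\hat\pi^{\rm ex}_{\rm proj}$ is a trained policy followed by projection onto $U$. Both take values in $U$. For a policy $\pi$, write
$$\hat J_\pi(x)=l(x,\pi(x))+\hat J_{k-1}(f(x,\pi(x))).$$

## III. PERFORMANCE ANALYSIS

### A. Stability and safety analysis

The constants $\gamma>0$ and $\beta\in(0,1)$ in [1, Theorem 2] are those of the bounds
$$J_{k-1}(x)\le\gamma\,q(x),\qquad J_k(x)-J_{k-1}(x)\le\beta\,q(x). \tag{5}$$
According to [1, Lemma 2], some fixed constants satisfy the first bound on $\bar X$ for all $k$, and the second on $\bar X$ for all $k\ge\bar k$. Example 1 refutes both claims. We begin with a valid way to obtain the constants.

**Assumption 2** (local cost controllability). There are $\epsilon>0$ and $\gamma_0\ge1$ such that every $x\in\mathbb R^{n_x}$ with $q(x)\le\epsilon$ lies in $X$ and satisfies $J_n(x)\le\gamma_0q(x)$ for all $n\ge0$.

This holds in all four options if $J_{\rm CL}$ is available with $J_{\rm CL}(0)=0$, $X_{\rm CI}\subseteq X$, and $0\in\operatorname{int}(X_{\rm CI})$. In that case, induction gives $J_n\le J_{\rm CL}$ on $X_{\rm CI}$, and the PWA function $J_{\rm CL}$ is at most a multiple of $q$ near the origin.

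**Lemma 1.** Let Assumptions 1 and 2 hold, and let $\Omega\subseteq X$ be compact with $\partial\Omega\cap\bar X\ne\emptyset$. There is $\gamma>0$ with the following property. For every $\beta\in(0,1)$, there is $\bar k$ such that (5) holds on $X\cap\mathcal B(J_{k-1},\Omega)$ for all $k\ge\bar k$.

The proof is in Appendix A. The boundary condition holds, for instance, whenever $\emptyset\neq\Omega\subseteq\bar X$. The main theorem does not depend on how (5) is obtained.

**Theorem 1.** Let Assumption 1 hold, let $k\ge1$, and let $\Omega\subseteq X$ be nonempty and compact. In any of the four options, put
$$V=J_{k-1},\qquad W=\hat J_{k-1},\qquad S=\mathcal B(V,\Omega)\cap\mathcal B(W,\Omega).$$
We use three conditions.

- **(C0)** $\mathcal B(V,\Omega)\subseteq\Omega$, $\;\mathcal B(W,\Omega)\subseteq\Omega$, and (5) holds on $S$ with constants $\gamma>0$ and $\beta\in(0,1)$.
- **(C1)** $|W-V|\le\zeta V$ on $\Omega$, with $\zeta\in(0,1)$.
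- **(C2)** $\hat J_{\hat\pi^{\rm ex}_{\rm proj}}-\hat J_{\hat\pi^{\rm im}}\le e_{\rm p}\,q$ on $\Omega$, with $e_{\rm p}>0$.

(i) Under C0, C1, and
$$(1+\zeta)(1-\beta)>2\zeta\gamma, \tag{6}$$
the closed loop with $\hat\pi^{\rm im}$ is asymptotically stable and safe in $S$.

(ii) Under C0, C1, C2, and
$$(1+\zeta)(1-\beta)>2\zeta\gamma+e_{\rm p}, \tag{7}$$
the same holds with $\hat\pi^{\rm ex}_{\rm proj}$.

The proof is in Appendix B.

**Remark 1.** Conditions C1 and C2, the set $S$, and the conclusions are those of [1, Theorem 2]. Condition C0 records what the proof in [1, Appendix E] uses.

- That proof applies C1 at the successors produced by the exact and the approximate minimizer. These states are only known to lie in $\mathcal B(V,\Omega)$ and $\mathcal B(W,\Omega)$, respectively, so both inclusions are needed.
- It applies (5) at the points of $S$, although [1, Lemma 2] concerns $\bar X$.

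Thus Theorem 1 covers every case in which that argument is valid. Example 3 shows that the conclusion can fail if any one of the three parts of C0 is omitted.

**Remark 2.** In addition to (6) or (7), the theorem in [1] requires $(1+\zeta)(1-\beta)>1$, that is, $1+1/\zeta<1/\beta$. Together with (6), this gives $2\gamma<(1-\beta)/\beta$, and so forces $\beta<1/(2\gamma+1)$. Theorem 1 allows every $\beta<1$ once $\zeta$ and $e_{\rm p}$ are small enough.

### B. Sub-optimality analysis

Let $J^{\rm soft*}(x)$ be the infimum of $\sum_{t\ge0}\big(l(x_t,u_t)+P(x_t)\big)$ over all trajectories from $x$ with inputs in $U$. To treat both parts of Theorem 1 together, set
$$(\pi,e)=(\hat\pi^{\rm im},0)\ \text{ in (i)},\qquad (\pi,e)=(\hat\pi^{\rm ex}_{\rm proj},e_{\rm p})\ \text{ in (ii)},$$
and
$$\delta=(1+\zeta)(1-\beta)-2\zeta\gamma-e>0. \tag{8}$$

**Corollary 1.** Under the hypotheses of either part of Theorem 1,
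$$J^{\rm soft*}(x)\le J_\pi(x)\le\frac{1-\zeta}{\min\{1,\delta\}}\,V(x),\qquad x\in S. \tag{9}$$

The numerical conditions of [1, Corollary 1] give $\min\{1,\delta\}>1-2\zeta\gamma-e>0$. Hence (9) implies the two bounds stated there, whose factor is $(1-\zeta)/(1-2\zeta\gamma-e)$.

**Remark 3.** In option (a), Assumption 2 is necessary for Theorem 1 to apply with $S$ a neighborhood of the origin. In that case, (5) and (9) give $J_n\le J_\pi\le(1-\zeta)\gamma q/\min\{1,\delta\}$ on $S$ for all $n$.

## IV. CASE STUDY

The examples below justify the changes to the hypotheses, and none of the proofs relies on them. Throughout, $\mathcal X=\mathcal U=\mathbb R$ and $l(x,u)=|x|+|u|$.

### A. Example 1: the bounds need not hold on $\bar X$

Let $f(x,u)=2x+u$, $X=[-2,2]$, and $U=[-1,1]$. If $|x|\ge1$, every successor has modulus at least $1$. If $1/2<|x|<1$, the input $-\operatorname{sign}(x)$ doubles $1-|x|$. If $|x|\le1/2$, the input $-2x$ leads to the origin. So $\bar X=(-1,1)$, and [1, Assumptions 1–3] hold with $X_{\rm CI}=[-1/2,1/2]$ and $J_{\rm CL}(x)=3|x|$.

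In every option, $J_n(1)\ge n$. By continuity, a bound in (5) that holds on $\bar X$ also holds at $x=1$. If it held for all large $k$, the first bound would make $J_n(1)$ bounded, and the second would give $J_n(1)\le\beta n+\text{const}$. Both are impossible, so both parts of [1, Lemma 2] fail.

### B. Example 2: finite-time controllability does not suffice

Let $X=[-2,2]$, $U=[-4,4]$, $h(x)=\max\{0,4|x|-2\}$, and
$$f(x,u)=2x+\max\{-h(x),\min\{u,h(x)\}\}.$$
With $u=0$, a state with $0<|x|<1$ doubles until $1\le|x|\le2$. The input $-2x$ then sends it to $0$. So $\bar X=X$ is compact, and [1, Assumptions 1 and 2] hold.

However, the input has no effect when $|x|\le1/2$. Every trajectory from $x\ne0$ therefore reaches a state of modulus greater than $1/2$, and $J_n(x)>1/2$ for large $n$. Assumption 2 fails, and no policy stabilizes the origin.

### C. Example 3: each part of C0 is needed

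Use option 1(a) with $k=\bar k=3$, $\gamma=3$, $\beta=1/20$, and $\zeta=1/10$. Then
$$(1+\zeta)(1-\beta)=1.045>\max\{2\zeta\gamma,1\}.$$
In each case below, [1, Assumptions 1 and 2] hold, and so do the conclusions of [1, Lemma 2] with these constants. Also $W=V$ on $\Omega$, so $W$ satisfies C1 and fits all exact samples from $\Omega$. The hypotheses listed in [1, Theorem 2(i)] are thus met, while exactly one part of C0 fails.

*The bounds on $S$:* Let $f(x,u)=x$, $X=U=\Omega=[-1,1]$, and $W=V=2(|x|+P(x))$. Here $\bar X=\{0\}$, and both sub-level sets equal $\Omega$. No nonzero state converges to the origin.

For the other two cases, let $f(x,u)=2x+u$, $X=[-1,1]$, and $U=[-2,2]$. Since $|u|+|2x+u|\ge2|x|$, we have $J_n(x)\ge3|x|$ on $\mathbb R$ for $n\ge2$. The input $-2x$ shows that $\bar X=X$ and that $J_n(x)\le3|x|$ on $X$ for all $n$. Hence $J_n(x)=3|x|$ on $X$ for $n\ge2$.

*The inclusion for $W$:* Take $\Omega=X$ and $W(x)=3\min\{|x|,|x-2|\}$. Then $\mathcal B(V,\Omega)=S=\Omega$, but $\mathcal B(W,\Omega)=[-1,3]$. At $x=1$, the unique minimizer in (4) is $u=0$. The next state is $2\notin X$, so safety fails.

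*The inclusion for $V$:* Take $\Omega=[1/2,1]$ and $W(x)=3/2+3|x-1/2|$. Then $\mathcal B(W,\Omega)=S=\{1/2\}$, but $\mathcal B(V,\Omega)=[-1/2,1/2]$. At $x=1/2$, the unique minimizer in (4) is $u=-1/2$. The state stays at $1/2$, so convergence fails.

## V. CONCLUSIONS AND FUTURE WORK

Under C0 and the error conditions of [1], one inequality yields invariance, safety, asymptotic stability, and a cost bound for both ADP policies. The constants in that inequality exist under local cost controllability when $\partial\Omega$ contains a stabilizable state.

The result remains conditional on C0–C2, of which C0 and C1 involve the exact value iterates and may be hard to check. Training methods that enforce the sub-level set inclusions, and an extension to disturbed dynamics, are left for future work.

## APPENDIX: TECHNICAL PROOFS

### A. Proof of Lemma 1

If $J_n$ satisfies (3), then $J_n+P_n$ satisfies (2) with the same initial function. The two options therefore agree on $X$, and it suffices to treat (2). Iterating (2) along any trajectory with inputs in $U$ gives
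$$J_n(x_0)\le\sum_{s<t}\big(l(x_s,u_s)+P(x_s)\big)+J_{n-t}(x_t),\qquad 0\le t\le n, \tag{10}$$
with equality if each $u_s$ attains the minimum defining $J_{n-s}(x_s)$.

Choose a trajectory from a point $\bar x\in\partial\Omega\cap\bar X$ that satisfies (1) and has finite cost $C$. It has $q(x_T)\le\epsilon$ at some time $T$. Put $\gamma=\gamma_0+C/\epsilon$. By (10) and Assumption 2, $J_n(\bar x)\le\gamma\epsilon$ for all $n\ge T$.

Let $n=k-1\ge\max\{T,\gamma^2/\beta\}$ and $x\in X\cap\mathcal B(J_n,\Omega)$, so that $J_n(x)\le\gamma\epsilon$. This gives $J_n(x)\le\gamma q(x)$ when $q(x)>\epsilon$, and Assumption 2 gives the same bound otherwise.

Now follow a minimizing trajectory for $J_n(x)$. Since $\sum_{t<n}q(x_t)\le J_n(x)$ and $n\ge\gamma$, some $t<n$ satisfies $q(x_t)\le J_n(x)/n\le\epsilon$. The cost accumulated before this time is at most $J_n(x)$. Applying (10) with $n+1$ in place of $n$, and Assumption 2 at $x_t$, we obtain
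$$J_{n+1}(x)-J_n(x)\le\gamma_0q(x_t)\le\frac{\gamma_0}{n}J_n(x)\le\frac{\gamma^2}{n}q(x)\le\beta q(x).\qquad\blacksquare$$

### B. Proofs of Theorem 1 and Corollary 1

Take $\pi$, $e$, and $\delta$ as in (8). Fix $x\in S$, and put $u=\pi(x)$ and $y=f(x,u)$. Let $v\in U$ attain the minimum defining $J_k(x)$, and put $z=f(x,v)$. The penalties are nonnegative, so (5) gives
$$l(x,v)+V(z)\le J_k(x)\le V(x)+\beta q(x). \tag{11}$$
Since $l(x,v)\ge q(x)$, we have $V(z)\le V(x)$, and hence $z\in\mathcal B(V,\Omega)\subseteq\Omega$. Therefore
$$\begin{aligned}
l(x,u)+W(y)&\le l(x,v)+(1+\zeta)V(z)+e\,q(x)\\
&\le(1+\zeta)\big(V(x)+\beta q(x)\big)-\zeta q(x)+e\,q(x)\\
&\le(1-\zeta)V(x)+(1-\delta)q(x).
\end{aligned} \tag{12}$$
The first line uses (4), C1 at $z$, and, in case (ii), C2. The second uses (11) and $l(x,v)\ge q(x)$. The third uses $2\zeta V(x)\le2\zeta\gamma q(x)$ and (8).

Subtract $l(x,u)\ge q(x)$ from (12). By C1 at $x$, the result gives $W(y)\le(1-\zeta)V(x)\le W(x)$, so $y\in\mathcal B(W,\Omega)\subseteq\Omega$. Thus C1 also applies at $y$, and
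$$(1-\zeta)V(y)\le W(y)\le(1-\zeta)V(x)-\delta q(x). \tag{13}$$
In particular, $V(y)\le V(x)$, so $y\in S$. Hence $S\subseteq X$ is positively invariant. Since $\pi$ takes values in $U$, the closed loop is safe in $S$.

Summing (13) along a trajectory from $x_0\in S$, and using $V\ge0$ and (5), gives
$$\delta\sum_{t\ge0}q(x_t)\le(1-\zeta)V(x_0)\le(1-\zeta)\gamma\,q(x_0).$$
So $x_t\to0$ and $\sup_tq(x_t)\le(1-\zeta)\gamma\,q(x_0)/\delta$. This proves Theorem 1. $\blacksquare$

For Corollary 1, insert $(1-\zeta)V(y)\le W(y)$ into (12) to get
$$\min\{1,\delta\}\,l(x,u)\le\big(l(x,u)-q(x)\big)+\delta q(x)\le(1-\zeta)\big(V(x)-V(y)\big).$$
Summation gives the upper bound in (9). The lower bound holds because the closed-loop trajectory has inputs in $U$ and incurs no penalty. $\blacksquare$

## REFERENCES

[1] K. He, S. Shi, T. van den Boom, and B. De Schutter, "Supplementary material – Approximate dynamic programming for constrained piecewise affine systems with stability and safety guarantees," arXiv:2306.15723.

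[2] B. Lincoln and A. Rantzer, "Relaxing dynamic programming," *IEEE Trans. Autom. Control*, vol. 51, no. 8, pp. 1249–1260, 2006.

[3] L. Grüne and A. Rantzer, "On the infinite horizon performance of receding horizon controllers," *IEEE Trans. Autom. Control*, vol. 53, no. 9, pp. 2100–2111, 2008.

[4] G. Grimm, M. J. Messina, S. E. Tuna, and A. R. Teel, "Model predictive control: For want of a local control Lyapunov function, all is not lost," *IEEE Trans. Autom. Control*, vol. 50, no. 5, pp. 546–558, 2005.

[5] A. Boccia, L. Grüne, and K. Worthmann, "Stability and feasibility of state constrained MPC without stabilizing terminal constraints," *Syst. Control Lett.*, vol. 72, pp. 14–21, 2014.

[6] A. Heydari, "Stabilizing value iteration with and without approximation errors," arXiv:1412.5675, 2014.

[7] R. Postoyan, M. Granzotto, L. Buşoniu, B. Scherrer, D. Nešić, and J. Daafouz, "Stability guarantees for nonlinear discrete-time systems controlled by approximate value iteration," in *Proc. IEEE Conf. Decision and Control*, 2019.

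[8] F. Moreno-Mora, L. Beckenbach, and S. Streif, "Predictive control with learning-based terminal costs using approximate value iteration," *IFAC-PapersOnLine*, vol. 56, no. 2, 2023.

[9] M. Granzotto, R. Postoyan, D. Nešić, L. Buşoniu, and J. Daafouz, "When to stop value iteration: Stability and near-optimality versus computation," arXiv:2011.10167, 2020.

[10] M. Granzotto, R. Postoyan, D. Nešić, L. Buşoniu, and J. Daafouz, "Value iteration with stopping criterion: Finite iterations, stability, and near-optimality guarantees," arXiv:2606.23229, 2026.

[11] K. He, S. Shi, T. van den Boom, and B. De Schutter, "Approximate dynamic programming for constrained linear systems: A piecewise quadratic approximation approach," arXiv:2205.10065, 2022.

[12] F. Cordiano, K. He, and B. De Schutter, "On the value function of infinite-horizon optimal control of piecewise affine systems," arXiv:2608.19530, 2026.
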